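\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Stability of AID-based Bi-level Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate implicit differentiation (AID) is a standard way to solve bi-level problems in machine learning. Chen, Shen, Xu, Liu, Luo and Zhao bounded the uniform stability of a stochastic AID method by deriving a separate recursion for each of its four sequences of iterates. In this paper, we replace that analysis with one deterministic lemma, proved by a two-line induction. The linear solver and the hypergradient evaluate two blocks of the same residual, so a single perturbation estimate controls both, and the outer loop needs only the triangle inequality. Our bound holds for all outer step sizes. It implies the bound of Chen et al., with their exact constants, under one condition on the momentum that their proof uses but their statement omits. An example shows that their bound is false without such a condition. The other restrictions on the outer step sizes in their proof are removed.
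\end{abstract}

\begin{IEEEkeywords}
Bi-level Optimization, Uniform Stability, Implicit Differentiation
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} learning tasks choose one group of parameters according to the result of training another. Given a validation set $D_v=(\xi_1,\dots,\xi_n)$ and a training set $D_{tr}=(\zeta_1,\dots,\zeta_q)$, such a task takes the form
\[
\min_{x\in\mathbb{R}^{d_x}}\ \frac1n\sum_{i=1}^n f(x,y^*(x),\xi_i)
\qquad s.t.\quad
y^*(x)=\arg\min_{y\in\mathbb{R}^{d_y}}\ \frac1q\sum_{j=1}^q g(x,y,\zeta_j),
\]
where $f$ is smooth but possibly nonconvex, and $g$ is strongly convex in $y$.

In hyperparameter tuning, for example, $y$ is the model and $x$ holds its hyperparameters. Since $n$ is often small, $x$ may overfit $D_v$. Uniform stability controls this risk through the change in the output when one validation sample is replaced.

Bao et al.~\cite{bao} proved stability for iterative differentiation (ITD), which restarts $y$ in every outer iteration. Chen et al.~\cite[Theorem IV.7]{chen} treated approximate implicit differentiation (AID). Their algorithm carries $x$, $y$ and a momentum $m$ from one iteration to the next, and solves a linear system for a fourth variable $z$. Their proof has five lemmas: one bounds $z$, and four propagate the expected perturbations of $z$, $y$, $m$ and $x$.

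In this paper, we show that one lemma suffices. Our contributions are the following:
\begin{itemize}
\item We give a short, self-contained proof of stability for this algorithm (Theorem~\ref{thm}). It uses one residual estimate and one induction on the inner loop, and takes expectations only at the end. It needs no contraction estimate for $y$.
\item The resulting bound covers arbitrary outer step sizes. It contains the bound of \cite{chen} in every case that their proof covers, and it gives their sublinear rate for step sizes of order $1/t$ (Corollary~\ref{cor}).
\item We identify a momentum condition that is used in the proof in \cite{chen} but is missing from the statement, and we show that it cannot be omitted (Proposition~\ref{counter}).
\end{itemize}

\section{Related Work}

\textbf{Bilevel Optimization.}
Ghadimi and Wang~\cite{ghadimi} analyze stochastic implicit differentiation under assumptions of the kind used here. Arbel and Mairal~\cite{arbel} and Dagr\'eou et al.~\cite{dagreou} update the solution of the linear system alongside $x$ and $y$. The two blocks of our residual are, up to signs, two of the update directions in \cite{dagreou}. Khanduri et al.~\cite[Lemma B.2]{khanduri} show that a Neumann-series hypergradient estimator is Lipschitz in mean square. Our lemma is a pathwise estimate of this type that also lets the validation sample change.

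\textbf{Stability and Generalization Analysis.}
Bousquet and Elisseeff~\cite{bousquet} derive generalization from uniform stability. Hardt et al.~\cite{hardt} apply this to SGD by coupling two runs and waiting for the first use of the replaced sample; we use both devices. For bi-level problems, Bao et al.~\cite{bao} study ITD, Ding et al.~\cite{ding} and Zhang et al.~\cite{zhang} study single- and two-timescale SGD, and Wang et al.~\cite{wang} prove lower bounds. Ramezani-Kebrya et al.~\cite{ramezani} and Lei et al.~\cite{lei} quantify how momentum degrades stability in single-level problems, and the same effect drives our example.

The closest work is Chen et al.~\cite{chen}, whose proof is the only one we know for the theorem considered here. From it we keep the distance on $(x,y,m)$, the radius $D_z$, and the use of contraction in the linear solver. We assume none of its lemmas. Its convergence analysis is a separate result, which we do not revisit.

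\section{Preliminary}

In this section, we write the algorithm in terms of a residual and recall how stability bounds the generalization gap.

\subsection{The AID Algorithm}

Let $u=(x,y)$. For $s\in\{x,y\}$, define
\begin{equation}\label{residual}
R_s(z;u,\xi,\zeta)=\nabla_s f(u,\xi)-\nabla^2_{sy}g(u,\zeta)\,z .
\end{equation}
These are the two blocks of the $u$-gradient of the Lagrangian $f-\langle z,\nabla_y g\rangle$. AID approximately solves $R_y=0$ for $z$ and then uses $R_x$ as the hypergradient. Algorithm~\ref{aid} is Algorithm~1 of \cite{chen} in this notation. All sample indices are drawn uniformly and independently, and all step sizes are nonnegative and fixed in advance.

\begin{algorithm}[H]
\caption{AID with Momentum \cite{chen}}
\label{aid}
\begin{algorithmic}[1]
\STATE Input $x_0,y_0,m_0,z_0$ and step sizes $\eta_z$, $\{\eta_{x_t},\eta_{y_t},\eta_{m_t}\}_{t=1}^T$;
\FOR{$t=1,\dots,T$}
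\STATE Draw $\xi_{i_t}$ from $D_v$ and $\zeta_t^{(1)},\dots,\zeta_t^{(K+2)}$ from $D_{tr}$, and set $z_t^0=z_0$;
\FOR{$k=1,\dots,K$}
\STATE $z_t^k=z_t^{k-1}+\eta_z R_y(z_t^{k-1};u_{t-1},\xi_{i_t},\zeta_t^{(k)})$;
\ENDFOR
\STATE $y_t=y_{t-1}-\eta_{y_t}\nabla_y g(u_{t-1},\zeta_t^{(K+1)})$;
\STATE $h_t=R_x(z_t^K;u_{t-1},\xi_{i_t},\zeta_t^{(K+2)})$;
\STATE $m_t=(1-\eta_{m_t})m_{t-1}+\eta_{m_t}h_t$;
\STATE $x_t=x_{t-1}-\eta_{x_t}m_t$;
\ENDFOR
\STATE Output $\mathcal{A}(D_{tr},D_v)=u_T=(x_T,y_T)$.
\end{algorithmic}
\end{algorithm}

\subsection{Generalization Gap}

Two validation sets of size $n$ are \emph{neighbors} if they differ in at most one position. The next result explains the interest in stability. It is not used in our proofs.

\begin{proposition}[Theorem 2.2 in \cite{hardt}]\label{gap}
Fix $D_{tr}$. Suppose that $\E_{\mathcal A}|f(\mathcal A(D_{tr},D_v),\xi)-f(\mathcal A(D_{tr},D_v'),\xi)|\le\epsilon$ for all neighbors $D_v,D_v'$ and all $\xi$. If $\xi,\xi_1,\dots,\xi_n$ are i.i.d., then
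\[
\Big|\E\Big[f(\mathcal A(D_{tr},D_v),\xi)-\frac1n\sum_{i=1}^n f(\mathcal A(D_{tr},D_v),\xi_i)\Big]\Big|\le\epsilon .
\]
\end{proposition}

\section{Theoretical Analysis}

In this section, we state the assumptions and the results and outline the argument. Complete proofs are in the appendix.

\subsection{Basic Assumptions and Definitions}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and put $\|u\|_+=\|x\|+\|y\|$. A map is $L$-Lipschitz for $\|\cdot\|_+$ exactly when it is $L$-Lipschitz in $x$ and in $y$ separately. The following are therefore the assumptions of \cite{chen}, except that we need no lower bound on $f$.

\begin{assumption}\label{ass1}
For every $\xi$, the function $f(\cdot,\xi)$ is $L_0$-Lipschitz, and $\nabla_x f(\cdot,\xi)$ and $\nabla_y f(\cdot,\xi)$ are $L_1$-Lipschitz, all for $\|\cdot\|_+$.
\end{assumption}

\begin{assumption}\label{ass2}
For every $\zeta$, the function $g(\cdot,\zeta)$ is twice differentiable and $\mu$-strongly convex in $y$. Moreover, $\nabla_y g(\cdot,\zeta)$ is $L_1$-Lipschitz, and $\nabla^2_{xy}g(\cdot,\zeta)$ and $\nabla^2_{yy}g(\cdot,\zeta)$ are $L_2$-Lipschitz, all for $\|\cdot\|_+$.
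\end{assumption}

In particular, at every point,
\begin{equation}\label{basic}
\|\nabla_x f\|\le L_0,\qquad \|\nabla_y f\|\le L_0,\qquad \|\nabla^2_{xy}g\|\le L_1,\qquad \mu I\preceq\nabla^2_{yy}g\preceq L_1I .
\end{equation}

\begin{definition}
An algorithm $\mathcal A$ is $\epsilon$-stable if $\E_{\mathcal A}\|\mathcal A(D_{tr},D_v)-\mathcal A(D_{tr},D_v')\|_+\le\epsilon$ for every $D_{tr}$ and all neighbors $D_v,D_v'$, where the two runs share their random indices.
\end{definition}

Since $\|u\|\le\|u\|_+$, this implies stability in the sense of \cite{chen}. By Proposition~\ref{gap}, it also bounds the generalization gap by $L_0\epsilon$.

\subsection{Stability of Algorithm \ref{aid}}

Define
\[
D_z=\|z_0\|+\frac{L_0}{\mu},\qquad
\Lambda=\frac{n-1}{n}L_1+L_2D_z,\qquad
a_t=(1+\eta_{x_t})\eta_{m_t},
\]
\[
C_c=2L_0\Big(1+\frac{L_1}{\mu}\Big),\qquad
C=\Big(1+\frac{L_1}{\mu}\Big)\Lambda,\qquad
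C_m=\Big(2+\frac{L_1}{\mu}\Big)\Lambda .
\]
The constants $D_z$, $C_c$ and $C_m$ are those of \cite[Theorem IV.7]{chen}, and $C\le C_m$.

\begin{theorem}\label{thm}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $\eta_z\le1/L_1$. For every $K$ and all outer step sizes, Algorithm~\ref{aid} is $\epsilon$-stable with
\begin{equation}\label{general}
\epsilon=\frac{C_c}{n}\sum_{t=1}^T a_t\prod_{k=t+1}^T\rho_k,
\qquad
\rho_k=\max\big\{1+a_kC+\eta_{y_k}L_1,\ (1+\eta_{x_k})|1-\eta_{m_k}|\big\}.
\end{equation}
In particular, if
\begin{equation}\label{momentum}
(1+\eta_{x_k})|1-\eta_{m_k}|\le 1+a_kC_m+\eta_{y_k}L_1\qquad\text{for }2\le k\le T,
\end{equation}
then it is $\epsilon_{stab}$-stable with
\begin{equation}\label{original}
\epsilon_{stab}=\sum_{t=1}^T\frac{(1+\eta_{x_t})\eta_{m_t}C_c}{n}
\prod_{k=t+1}^T\big(1+\eta_{x_k}\eta_{m_k}C_m+\eta_{m_k}C_m+\eta_{y_k}L_1\big).
\end{equation}
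\end{theorem}

\begin{remark}
Formula \eqref{original} is the bound of \cite[Theorem IV.7]{chen}. That theorem lists no restriction on the outer step sizes, but its proof uses three. The estimate for $y$ takes $\eta_{y_t}\le\mu/L_1^2$, the estimate for $m$ takes $\eta_{m_t}\le1$, and the final inequality uses \eqref{momentum} to absorb the coefficient of the momentum difference. We need none of the three for \eqref{general}, and only the last for \eqref{original}. Condition \eqref{momentum} holds, for example, if $\eta_{m_k}\le1$ and $\eta_{x_k}\le\eta_{m_k}+\eta_{y_k}L_1$, because its left side is then at most $1+\eta_{x_k}-\eta_{m_k}$.
\end{remark}

Without \eqref{momentum}, the bound \eqref{original} can fail by an arbitrarily large factor, even for convex losses and small constant step sizes.

\begin{proposition}\label{counter}
Let $\eta_{x_t}=T^{-1/2}$, $\eta_{m_t}=\eta_{y_t}=1/T$ and $\eta_z\le1$. For all $n$, $T$ and $K$, there is an instance satisfying Assumptions \ref{ass1} and \ref{ass2} with $L_0=L_1=L_2=\mu=1$ and $f\ge0$, for which the right side of \eqref{original} is at most $8e^{13}/n$, while two neighbors give
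\[
\E_{\mathcal A}\|\mathcal A(D_{tr},D_v)-\mathcal A(D_{tr},D_v')\|\ge\frac{\sqrt T}{8n}.
\]
\end{proposition}

For diminishing step sizes and bounded losses, we obtain a rate that is sublinear in $T$.

\begin{corollary}\label{cor}
Let Assumptions \ref{ass1} and \ref{ass2} hold, with $0\le f\le1$ and $\eta_z\le1/L_1$. Take $\eta_{x_t}=\eta_{m_t}=\alpha/t$ and $\eta_{y_t}=\beta/t$ for any $\alpha,\beta>0$. Put $c=2\alpha C+\beta L_1$ and $p=c/(c+1)<1$. Then, for all neighbors $D_v,D_v'$ and all $\xi$,
\[
\E_{\mathcal A}\big|f(\mathcal A(D_{tr},D_v),\xi)-f(\mathcal A(D_{tr},D_v'),\xi)\big|
\le\frac{1+\alpha}{n}+\Big(1+\frac{2\alpha L_0C_c}{c}\Big)\frac{T^p}{n}
=\mathcal O\Big(\frac{T^p}{n}\Big).
\]
\end{corollary}

\begin{remark}
The proof of \cite[Corollary IV.8]{chen} bounds the same difference of losses, with $C_m$ in place of the smaller constant $C$ in the exponent. The statement of that corollary lists a variant of $D_z$, which agrees with ours when $z_0=0$. We use the value from their theorem, on which their proof of the corollary rests.
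\end{remark}

\subsection{Proof Sketch}

\begin{notation}
Fix $D_{tr}$ and neighbors $D_v,D_v'$ that agree outside position $i$. Run Algorithm~\ref{aid} on both with the same indices. A tilde marks the second run and $\Delta$ marks a difference, as in $\Delta u_t=u_t-\tilde u_t$. Let $\chi_t$ be the indicator of the event $i_t=i$, and put
\[
S_t=\|\Delta u_t\|_++\|\Delta m_t\|,\qquad
\delta_t=2L_0\chi_t+\big((1-\chi_t)L_1+L_2D_z\big)\|\Delta u_{t-1}\|_+ .
\]
We write $\E_{t-1}$ for expectation conditional on the indices of the first $t-1$ iterations.
\end{notation}

On the ball $\|z\|\le D_z$, each block of the residual \eqref{residual} differs between the two runs by at most $\delta_t$. An inner step therefore adds at most $\eta_z\delta_t$ to the distance between the two solvers, while it removes a fraction $\mu\eta_z$ of that distance. So the distance never exceeds $\delta_t/\mu$, and we obtain the following lemma.

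\begin{lemma}\label{key}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $\eta_z\le1/L_1$. For every $t$ and every outcome of the indices,
\[
\|\Delta h_t\|\le(1+L_1/\mu)\,\delta_t .
\]
\end{lemma}

The triangle inequality then gives $\E_{t-1}S_t\le\rho_tS_{t-1}+a_tC_c/n$, which is Theorem~\ref{thm} in recursive form.

\begin{remark}
Table~\ref{compare} compares the two proofs. In \cite{chen}, the perturbations of $z$ and of $m$ are expanded separately, each with its own case distinction and expectation. Here both follow from one bound on $R_s$. The strong-convexity argument for $y$ in \cite{chen} also disappears: the term $\eta_{y_t}L_1$ that pays for the dependence of $\nabla_y g$ on $x$ pays for its dependence on $y$ at no further cost.
\end{remark}

\begin{table}[htbp]
\centering
\caption{Ingredients of the two stability proofs.}
\label{compare}
\begin{tabular}{|l|c|c|}
\hline
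 & Chen et al.~\cite{chen} & This paper\\
\hline
Lemmas & five & one\\
Inner loop & two recursions, unrolled and summed & one invariant\\
Case distinctions on the replaced sample & two & one\\
Update of $y$ & contraction in squared norm & triangle inequality\\
Outer step sizes needed for \eqref{original} & \eqref{momentum}, $\eta_{m_t}\le1$, $\eta_{y_t}\le\mu/L_1^2$ & \eqref{momentum}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have derived the stability of AID-based bi-level optimization from one perturbation bound for the gradient of the Lagrangian. Strong convexity enters only through the linear solver, and the rest of the argument is the usual growth recursion for SGD. The proof applies to all outer step sizes and makes explicit the condition on the momentum that the earlier bound requires. We have not determined whether the growth factors in \eqref{general} are optimal.

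\begin{thebibliography}{99}

\bibitem{bao} F.~Bao, G.~Wu, C.~Li, J.~Zhu, and B.~Zhang, ``Stability and generalization of bilevel programming in hyperparameter optimization,'' in \emph{NeurIPS}, 2021.

\bibitem{chen} C.~Chen, L.~Shen, Z.~Xu, W.~Liu, Z.-Q.~Luo, and P.~Zhao, ``Exploring the generalization capabilities of AID-based bi-level optimization,'' arXiv:2411.16081, 2024.

\bibitem{ghadimi} S.~Ghadimi and M.~Wang, ``Approximation methods for bilevel programming,'' arXiv:1802.02246, 2018.

\bibitem{arbel} M.~Arbel and J.~Mairal, ``Amortized implicit differentiation for stochastic bilevel optimization,'' in \emph{ICLR}, 2022.

\bibitem{dagreou} M.~Dagr\'eou, P.~Ablin, S.~Vaiter, and T.~Moreau, ``A framework for bilevel optimization that enables stochastic and global variance reduction algorithms,'' in \emph{NeurIPS}, 2022.

\bibitem{khanduri} P.~Khanduri, S.~Zeng, M.~Hong, H.-T.~Wai, Z.~Wang, and Z.~Yang, ``A near-optimal algorithm for stochastic bilevel optimization via double-momentum,'' arXiv:2102.07367, 2021.

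\bibitem{bousquet} O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{Journal of Machine Learning Research}, vol.~2, pp.~499--526, 2002.

\bibitem{hardt} M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{ICML}, 2016.

\bibitem{ding} M.~Ding, M.~Lei, Y.~Lei, D.~Wang, and J.~Xu, ``On stability and generalization of bilevel optimization problem,'' arXiv:2210.01063, 2022.

\bibitem{zhang} X.~Zhang, H.~Chen, B.~Gu, T.~Gong, and F.~Zheng, ``Fine-grained analysis of stability and generalization for stochastic bilevel optimization,'' in \emph{IJCAI}, 2024, pp.~5508--5516.

\bibitem{wang} R.~Wang, C.~Zheng, G.~Wu, X.~Min, X.~Zhang, J.~Zhou, and C.~Li, ``Lower bounds of uniform stability in gradient-based bilevel algorithms for hyperparameter optimization,'' in \emph{NeurIPS}, 2024.

\bibitem{ramezani} A.~Ramezani-Kebrya, K.~Antonakopoulos, V.~Cevher, A.~Khisti, and B.~Liang, ``On the generalization of stochastic gradient descent with momentum,'' \emph{Journal of Machine Learning Research}, vol.~25, 2024.

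\bibitem{lei} Y.~Lei, Z.~Wang, and X.~Yuan, ``Stochastic gradient descent with momentum is algorithmically stable,'' arXiv:2605.28517, 2026.

\end{thebibliography}

\appendix

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}[Proof of Lemma \ref{key}]
Fix $t$ and the indices, and write $z^k=z_t^k$. Let $R_s(z)$ and $\tilde R_s(z)$ be the residuals of the two runs in iteration $t$, at any common training sample. Their terms $\nabla_s f$ differ by at most $2L_0$, and by at most $L_1\|\Delta u_{t-1}\|_+$ if $\chi_t=0$. Their matrices $\nabla^2_{sy}g$ differ by at most $L_2\|\Delta u_{t-1}\|_+$. Hence
\begin{equation}\label{one}
\|R_s(z)-\tilde R_s(z)\|\le\delta_t\qquad\text{for } s\in\{x,y\}\text{ and }\|z\|\le D_z .
\end{equation}

We claim that $\|z^k\|\le D_z$ and $\|\Delta z^k\|\le\delta_t/\mu$ for all $k$. This is clear for $k=0$. Step $k$ applies $P(z)=z+\eta_zR_y(z)$ in the first run and $\tilde P(z)=z+\eta_z\tilde R_y(z)$ in the second. By \eqref{basic} and $\eta_z\le1/L_1$, both affine maps are $(1-\mu\eta_z)$-Lipschitz, and $\|P(0)\|\le\eta_zL_0\le\mu\eta_zD_z$. So the claim for $k-1$ and \eqref{one} give
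\[
\begin{aligned}
\|z^k\|&\le\|P(0)\|+(1-\mu\eta_z)\|z^{k-1}\|\le D_z,\\
\|\Delta z^k\|&\le\|P(z^{k-1})-\tilde P(z^{k-1})\|+(1-\mu\eta_z)\|\Delta z^{k-1}\|
\le\eta_z\delta_t+(1-\mu\eta_z)\frac{\delta_t}{\mu}=\frac{\delta_t}{\mu}.
\end{aligned}
\]
Finally, $\tilde R_x$ is $L_1$-Lipschitz in $z$ by \eqref{basic}, so \eqref{one} yields
\[
\|\Delta h_t\|\le\|R_x(z^K)-\tilde R_x(z^K)\|+L_1\|\Delta z^K\|\le(1+L_1/\mu)\,\delta_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Since $\nabla_y g$ is $L_1$-Lipschitz, the triangle inequality applied to the updates gives
\[
\begin{aligned}
S_t&\le(1+\eta_{y_t}L_1)\|\Delta u_{t-1}\|_++(1+\eta_{x_t})\|\Delta m_t\|\\
&\le(1+\eta_{y_t}L_1)\|\Delta u_{t-1}\|_++(1+\eta_{x_t})|1-\eta_{m_t}|\,\|\Delta m_{t-1}\|+a_t\|\Delta h_t\| .
\end{aligned}
\]
As $\E_{t-1}\chi_t=1/n$, Lemma~\ref{key} gives $\E_{t-1}\|\Delta h_t\|\le C\|\Delta u_{t-1}\|_++C_c/n$. Therefore
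\begin{equation}\label{recursion}
\E_{t-1}S_t\le\rho_tS_{t-1}+a_tC_c/n .
\end{equation}
Taking expectations and iterating from $S_0=0$ proves \eqref{general}, because $\|\Delta u_T\|_+\le S_T$. Under \eqref{momentum} we have $\rho_k\le1+a_kC_m+\eta_{y_k}L_1$ for $k\ge2$, which gives \eqref{original}.
\end{proof}

\subsection{Proof of Proposition \ref{counter}}

\begin{proof}
Take $d_x=d_y=1$, $f(x,y,\xi)=\xi\sqrt{1+x^2}$ with $\xi\in\{0,1\}$, and $g(x,y,\zeta)=y^2/2$. The assumptions hold with all four constants equal to $1$. Start from $x_0=1+\sqrt T$ and $y_0=m_0=z_0=0$. Then $D_z=1$, $C_c=4$, $C_m\le6$ and $a_t\le2/T$, so the right side of \eqref{original} is at most
\[
T\cdot\frac2T\cdot\frac4n\Big(1+\frac{13}{T}\Big)^T\le\frac{8e^{13}}{n}.
\]

Let $D_v=(1,0,\dots,0)$ and $D_v'=(0,\dots,0)$. Since $\nabla^2_{xy}g=0$, we have $h_t=\xi_{i_t}x_{t-1}/(1+x_{t-1}^2)^{1/2}$ and $\tilde h_t=0$. Thus $\tilde x_T=x_0$. In the first run $|h_t|\le1$, hence $|m_t|\le1$, and so $x_t\ge x_0-t/\sqrt T\ge1$ for $t\le T$. It follows that $h_t\ge\xi_{i_t}/2$ and $\E h_t\ge1/(2n)$. Using $(1-1/T)^t\le e^{-t/T}\le1-t/(2T)$ for $t\le T$, we get
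\[
\E m_t\ge\frac{1-(1-1/T)^t}{2n}\ge\frac{t}{4nT},
\qquad
\E[\tilde x_T-x_T]=\frac1{\sqrt T}\sum_{t=1}^T\E m_t\ge\frac{\sqrt T}{8n}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
We use the waiting argument of Hardt et al.~\cite{hardt}, as Chen et al.~\cite{chen} do. Let $t_0=\lceil\alpha+T^p\rceil$, and let $G$ be the event that $\chi_t=0$ for all $t\le\min\{t_0,T\}$. Then $\Pr(G^c)\le t_0/n$, and on $G$ the two runs coincide up to time $\min\{t_0,T\}$.

For $t>t_0$ we have $\alpha/t\le1$. Hence $a_t\le2\alpha/t$ and $(1+\eta_{x_t})|1-\eta_{m_t}|\le1$, so $\rho_t\le1+c/t$ and $\prod_{k=t+1}^T\rho_k\le(T/t)^c$. For such $t$ the event $G$ is determined before iteration $t$, so we may multiply \eqref{recursion} by $\mathbf 1_G$, take expectations and iterate:
\[
\E[S_T\mathbf 1_G]\le\frac{2\alpha C_c}{n}\sum_{t_0<t\le T}\frac1t\Big(\frac Tt\Big)^c
\le\frac{2\alpha C_c}{cn}\Big(\frac{T}{t_0}\Big)^c
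\le\frac{2\alpha C_c}{cn}\,T^p .
\]
The last step uses $t_0\ge T^p$ and $(1-p)c=p$. The two losses differ by at most $L_0S_T$ on $G$ and by at most $1$ on $G^c$. Their expected absolute difference is thus at most $t_0/n+L_0\E[S_T\mathbf 1_G]$, and $t_0\le1+\alpha+T^p$ completes the proof.
\end{proof}

\end{document}
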